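\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}\def\R{\mathbb R}
\def\p{\mathbf p}\def\q{\mathbf q}\def\m{\mathbf m}\def\bv{\mathbf v}
\def\cT{\mathcal T}\def\cF{\mathcal F}\def\cD{\mathcal D}\def\cN{\mathcal N}\def\cH{\mathcal H}
\def\Var{\operatorname{Var}}\def\Cov{\operatorname{Cov}}\def\tr{\operatorname{tr}}\def\KL{\operatorname{KL}}

\begin{document}
\title{Closing the fully lifted \emph{blirp} interpolation -- matching bounds for local entropy hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic \cite{S} computed the derivative of an interpolation between a bilinearly indexed random process (blirp) with a large deviation layer and two decoupled linear processes. That derivative has no sign in general, so it does not determine the free energy. We prove matching upper and lower bounds. At the extensive scale, for arbitrary index sets, every inner exponent $s$ and every large deviation exponent $p>0$, the free energy is within $\epsilon n$ of a value built from decoupled lifted functionals alone. No convexity, symmetry, product structure or overlap concentration is assumed. The result includes the local entropy regime $s<0$, $p>1$. It also holds for any fixed number of layers, for nondecreasing Lipschitz functions in place of the exponents, and for all positive exponential moments.

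\medskip\noindent{\bf Index Terms: Gaussian comparisons; lifting; local entropy; large deviations; disorder chaos.}

\section{Introduction}

Let $G$ be an $m\times n$ matrix of independent standard normals. The main theorem of \cite{S} concerns
\begin{equation}\label{blirp}
V(G)=\log\sum_{\bar x\in\bar{\mathcal X}}Z_{\bar x}^{\,p},\qquad
Z_{\bar x}=\sum_{x\in\mathcal X}\Big(\sum_{y\in\mathcal Y}e^{\beta(y^TGx+f_{\bar x}(x))}\Big)^s,
\end{equation}
for arbitrary finite sets. It extends \cite{S0}, which has no sum over $\bar x$. A function $\psi(t)$ joins this model to one in which nested Gaussian vectors replace $G$. For unit vectors, $\psi(1)$ is $\E V$ up to a normalization, an explicit additive constant and a rescaling of $p$. The theorem writes $\psi'(t)$ through averages of products $(\p_k-x\cdot x')(\q_k-y\cdot y')$. It does not control their sign or size. The associated stationarity equations are studied in \cite{S2}.

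Remainders with a sign give the inequalities of Gordon \cite{Gor} and Guerra \cite{Gue}. Without convexity, Mourrat \cite{Mou} proved a one-sided bound for bipartite spin glasses; see \cite{MG} for a recent comparison of min-max type. Exact limits are now known for non-convex multi-species and vector spin glasses \cite{CIM,BM,BCHIM,CCM} and for Ising and spherical perceptrons \cite{OAI,CM}. These formulas concern ordinary partition functions on product spaces or spheres. They do not cover arbitrary sets or the outer layer of (\ref{blirp}).

\subsection{The local entropy layer}

For $s=-1$ and large $p$, (\ref{blirp}) selects reference points surrounded by unusually many solutions. It is then the local entropy of \cite{Bald}, and this is the case that motivates \cite{S}. It presents three obstacles. Arbitrary sets may contain competing phases. For $s<0$ the free energy is not convex in $G$. For $p>1$ the exponents are not in the monotone order of a Parisi recursion.

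Theorem \ref{main} overcomes all three. Assume that $m$ and the logarithms of the set sizes are $O(n)$, that the vectors have bounded norms, and that $\beta$ and $f$ are $O(\sqrt n)$. The theorem evaluates $\E V$ and $\lambda^{-1}\log\E e^{\lambda V}$, $\lambda>0$, within $\epsilon n$, uniformly over all such data. Section \ref{short} controls the interpolation for a short time. Section \ref{long} restarts it and obtains a two-sided comparison for monotone exponents. Section \ref{nest} rewrites each layer as a maximum, which removes the restriction on the exponents.

Several tools come from earlier work. Log-concavity of the disorder given a sampled configuration is used in \cite{BM,BCHIM,CCM} and their references, and earlier in \cite{Eld}. Prescribing a marginal through a potential appears in \cite{BCHIM}, which is the closest work in method. Convexity through stochastic control follows \cite{Bor,AC}. Our coordinate $\omega$ is the integrand of the Crisanti--Sommers functional \cite{CS}; see also \cite{MZ}. Centers with uniformly concentrated corrections come from the generalized TAP method \cite{Sub,CPS}, and reducing a covariance at small entropy cost is in the spirit of \cite{Eld2}. The link between chaos and orthogonal states is due to \cite{Cha}. Flattening bounds for matrix chaos are developed in \cite{BLNH}.

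\section{A lifted comparison -- short interpolation times}\label{short}

Throughout, $m\le Ln$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and
$\cT_\lambda X=\lambda^{-1}\log\E e^{\lambda X}$, $\cT_0=\E$. We freely use $\mathbb P(\|G\|>\sqrt m+\sqrt n+s)\le e^{-s^2/2}$.

A \emph{system} consists of a set $\Sigma$ of at most $e^{Ln}$ labels, divided into classes $a$, numbers $p\in(0,1]$ and $\kappa\ge1$, and data
\[
x_\sigma\in\R^n,\quad |x_\sigma|=1,\qquad z_\sigma\in\R^m,\quad |z_\sigma|\le L\sqrt n,\qquad |f_\sigma|\le Ln.
\]
Its free energy is
\[
\cF(G)=\cN\Big(f-\frac\kappa2|z-Gx|^2\Big),\qquad
\cN(H)=\frac1p\log\sum_a\Big(\sum_{\sigma\in a}e^{H_\sigma}\Big)^p.
\]
Section \ref{nest} reduces (\ref{blirp}), for all its exponents, to such systems. Fix $0<\lambda<p$. In Sections \ref{short} and \ref{long}, $C$ depends only on $L,\kappa,p,\lambda$, while $C'$ may also depend on the constants $M,\eta$ introduced below. We argue along arbitrary sequences of systems and pass to subsequences freely. Thus all $o(n)$ terms are uniform over systems.

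A \emph{path} is a bounded nondecreasing function from $[\lambda,1)$ to $[0,\infty)$, identified almost everywhere. A \emph{parameter} is $\vartheta=(t,T,\q,\p)$, where $0\le t\le T\le4$ and $\q,\p$ are paths with $\p\le T-t$. Suppose first that the paths equal $\q_k,\p_k$ on $[\tau_k,\tau_{k+1})$, for a grid $\lambda=\tau_0<\dots<\tau_r=1$ containing $p$. The $\tau_k$ play the role of the lifting exponents of \cite{S}. Put $\p_r=T-t$, $\q_r=\q_{r-1}+1$, $\p_{-1}=\q_{-1}=0$, and
\[
\Delta_k=\tau_{k+1}-\tau_k,\qquad \theta_k^2=\q_k-\q_{k-1},\qquad b_k^2=\p_k-\p_{k-1}.
\]
For independent standard Gaussian $g_k\in\R^n$ and $g_k'\in\R^m$, let $h_k=\sqrt n\sum_{j\le k}\theta_jg_j$ and $u_k=\sum_{j\le k}b_jg_j'$. Given weights $w_\sigma\in[-\infty,\infty)$, set
\[
H=f_\sigma+w_\sigma+h_r\cdot x_\sigma-\frac n2\q_r-\frac\kappa2|z_\sigma-\sqrt t\,Gx_\sigma-u_r|^2.
\]
Level $k$ consists of $(g_k,g_k')$, together with $G$ if $k=0$, the class $a$ if $\tau_k=p$, and the label $\sigma\in a$ if $k=r$. Let $\gamma_k$ be its reference measure, Gaussian in the continuous variables and counting in the discrete ones. Define
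\begin{equation}\label{rec}
F_r=H,\qquad F_{k-1}=\frac1{\tau_k}\log\int e^{\tau_kF_k}\,d\gamma_k,\qquad \psi^w(\vartheta)=F_{-1}.
\end{equation}
This value is unchanged by refining the grid or by choosing another $\q_r\ge\q_{r-1}$. For $S\subset\Sigma$, we write $\psi_S$ when $w=\log1_S$.

\subsection{The Gibbs law and its derivatives}

The Gibbs law $\nu$ has density
\begin{equation}\label{dens}
\prod_ke^{\tau_k(F_k-F_{k-1})}=\exp\Big(H-\sum_{k<r}\Delta_kF_k-\lambda\psi^w\Big).
\end{equation}
For the rest of this section, $\E$ refers to $\nu$ and $\E_k$ conditions on levels $0,\dots,k$. For another law $\nu'$, let $K_k$ be the conditional relative entropy of level $k$ with respect to $\gamma_k$. Put $J^w(\nu')=\nu'(H)-\sum_kK_k/\tau_k$. By (\ref{dens}), $\psi^w-J^w(\nu')$ is the sum of the conditional relative entropies with respect to $\nu$, weighted by $1/\tau_k$. Hence
\begin{equation}\label{gibbs}
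0\le\psi^w-J^w(\nu')\le\lambda^{-1}\KL(\nu'|\nu).
\end{equation}
Conditioning on the most likely of $N$ sets gives, with or without weights,
\begin{equation}\label{union}
\psi_{S_1\cup\dots\cup S_N}\le\max_i\psi_{S_i}+\lambda^{-1}\log N.
\end{equation}

Write $x=x_\sigma$ and $y=\kappa(z_\sigma-\sqrt t\,Gx-u_r)$. Keeping one label and using Jensen's inequality gives
\begin{equation}\label{one}
\psi^w\ge\max(f+w)-\frac n2\int\q-Cn.
\end{equation}
Let $\chi(G,g')$ be such that $e^\chi$ has Gaussian integral at most $e^{Cn}$. If the last term of $H$ is replaced by $\chi$, then (\ref{union}) bounds the resulting functional by $\max(f+w)-\frac n2\int\q+Cn$. Applying (\ref{gibbs}) to both functionals gives, for every event $\mathcal E$,
\[
\E\big[\chi+|y|^2/(2\kappa)\mid\mathcal E\big]\le Cn-\lambda^{-1}\log\nu(\mathcal E).
\]
Take $\chi=0$ and tail events of $|y|$. Then take $\chi=\|G\|^2/4$, and $\chi=|\sum\dot b_kg_k'|^2/4$ with $|\dot b|=1$. We obtain, uniformly in the weights and the parameter,
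\begin{equation}\label{mom}
\E|y|^4\le Cn^2,\qquad \E\|G\|^2\le Cn,\qquad \E\Big|\sum_k\dot b_kg_k'\Big|^2\le Cn|\dot b|^2.
\end{equation}

Let $X_k=\E_kx$, $Y_k=\E_ky$ and $\Gamma_k=\E_k[yx^T]$. The gradients of $F_k$ in $h_k,u_k,G$ are $X_k,Y_k,\sqrt t\,\Gamma_k$. So the logarithm of (\ref{dens}) has gradients
\begin{equation}\label{score}
\sqrt n\,\theta_j\Big(x-\sum_{j\le k<r}\Delta_kX_k\Big),\qquad
b_j\Big(y-\sum_{j\le k<r}\Delta_kY_k\Big),\qquad
\sqrt t\Big(yx^T-\sum_{k<r}\Delta_k\Gamma_k\Big)
\end{equation}
in $g_j,g_j',G$. The sequences $A_k=\E|X_k|^2\le1$ and $B_k=\E|Y_k|^2/n\le C$ are nondecreasing. Gaussian integration by parts gives $\partial_T\psi^w=\frac12(\E|y|^2-\kappa m)$ and
\begin{equation}\label{der}
\partial_{\q_k}\psi^w=-\frac n2\Delta_kA_k,\qquad
\partial_{\p_k}\psi^w=-\frac n2\Delta_kB_k,\qquad
\partial_t\psi^w=-\frac12\sum_{k<r}\Delta_k\E|\Gamma_k|^2.
\end{equation}
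Thus $\psi^w/n$ is $C$-Lipschitz, with the $L^1$ distance on paths. We extend it to all paths by continuity.

\subsection{Prescribing the law of the label}

For a probability $\mu$ on $\Sigma$, define
\[
\phi_\mu(\vartheta)=\min_w\{\psi^w(\vartheta)-\mu(w)\},
\]
where $w$ is finite exactly on the support of $\mu$. Along a line in $(\theta,b,w)$, differentiating (\ref{rec}) twice gives
\begin{equation}\label{hess}
\ddot\psi=\E\ddot H+\sum_{k=0}^r\tau_k\E(\E_k\dot H-\E_{k-1}\dot H)^2.
\end{equation}
The sum lies between $\lambda\Var\dot H$ and $\Var\dot H$. By (\ref{one}) and (\ref{hess}), the minimizing $w$ exists, is unique up to a constant, and is smooth in the amplitudes $(\theta,b)$. Its Gibbs law $\nu$ has label law $\mu$, and (\ref{der}) also holds for $\phi_\mu$.

If $\nu'\le K\nu$ has label law $\mu'$, then (\ref{gibbs}) gives
\begin{equation}\label{cond}
\psi^w-\mu'(w)-\lambda^{-1}\log K\le J^0(\nu')\le\phi_{\mu'}\le\psi^w-\mu'(w).
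\end{equation}
The middle inequality holds for every $\nu'$ with label law $\mu'$. For $\mu=\alpha\mu_1+(1-\alpha)\mu_2$, the choices $\nu'=(\mu_i/\mu)\nu$ yield
\begin{equation}\label{aff}
0\le\phi_\mu-\alpha\phi_{\mu_1}-(1-\alpha)\phi_{\mu_2}\le\lambda^{-1}\log2.
\end{equation}

Fix $M\ge2$ and restrict to $\q\le\kappa^2M+3$. The parameter set is then compact, and the functions $\phi_\mu/n$ lie in a fixed compact set of continuous functions. Call a sequence $\mu=\mu_n$ \emph{pure} if, for every fixed $K$,
\[
\sup_{\mu'\le K\mu}\ \sup_\vartheta|\phi_{\mu'}(\vartheta)-\phi_\mu(\vartheta)|=o(n).
\]

\begin{lemma}\label{pure}
One can assign to every $\mu$ a probability $\mu^\sharp\le\sqrt n\,\mu$ so that every sequence $\mu_n^\sharp$ is pure.
\end{lemma}
\begin{proof}
Take a dense sequence of parameters and put $\|\phi\|_*^2=\sum_i2^{-i}\phi(\vartheta_i)^2$. This Hilbert norm induces the uniform topology on our compact set. Let $\ell=\lceil\log n\rceil$. The numbers $\beta_j=\sup_{\mu'\le\ell^j\mu}\|\phi_{\mu'}/n\|_*^2$ are bounded and nondecreasing. Hence $\beta_{j+1}-\beta_j=o(1)$ for some $j$ with $\ell^j\le\sqrt n$. Let $\mu^\sharp$ attain $\beta_j$ within $1/n$.

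If $\mu'\le K\mu^\sharp$, write $\mu^\sharp=\alpha\mu'+(1-\alpha)\mu''$ with $\alpha=1/(2K)$. For large $n$, both $\mu'$ and $\mu''$ are at most $\ell^{j+1}\mu$. By (\ref{aff}) and the parallelogram identity, $\alpha(1-\alpha)\|\phi_{\mu'}-\phi_{\mu''}\|_*^2=o(n^2)$. Another use of (\ref{aff}) finishes the proof.
\end{proof}

\subsection{Log-concavity}

We need an identity obtained by completing a square. If $1/o^-=1/o+\tau b^2$ and $\cT_\tau$ integrates a standard Gaussian $g'\in\R^m$, then
\begin{equation}\label{tilt}
\cT_\tau\Big[\hat F(o(u+bg'))-\frac o2|u+bg'|^2\Big]
=\cT_\tau\hat F\big(o^-u+\sqrt{oo^-}\,bg'\big)-\frac{o^-}2|u|^2-\frac m{2\tau}\log\frac o{o^-}.
\end{equation}

\begin{lemma}\label{second}
If $t\le\delta_0:=(16\kappa)^{-2}$, then $|\ddot\phi_\mu|\le Cn(|\dot\theta|^2+|\dot b|^2)$ along every line in the amplitudes. The constant does not depend on the grid or on $\mu$.
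\end{lemma}
\begin{proof}
Set $o_r=\kappa(1+\sqrt t)$ and $1/o_{k-1}=1/o_k+\tau_kb_k^2$. The function $F_k+\frac{o_k}2|u_k|^2+\kappa\sqrt t\,|G|^2$ is convex for $k=r$. By (\ref{tilt}) and H\"older's inequality, it is convex for every $k$. The Hessian form of $-H$ is at least $\kappa(1-\sqrt t)|u_r|^2-\kappa\sqrt t\,|G|^2$.

Condition on $\sigma$. By (\ref{dens}) and summation by parts, minus the logarithm of the Lebesgue density of $(G,g,g')$ has Hessian form at least
\[
|g|^2+(1-3\kappa\sqrt t)|G|^2-2\kappa\sqrt t\,|u_r|^2
+\sum_k\big[|g_k'|^2+\tau_ko_k|u_k|^2-\tau_ko_{k-1}|u_{k-1}|^2\big].
\]
The bracket equals $(o_k/o_{k-1})|\tilde g_k|^2\ge|\tilde g_k|^2$, where $\tilde g_k=g_k'+\tau_kb_ko_{k-1}u_{k-1}$. Since $u_k=(o_{k-1}/o_k)u_{k-1}+b_k\tilde g_k$ and $|b|\le2$, we have $|u_k|\le2|\tilde g|$ and $|g'|\le9\kappa|\tilde g|$. The Hessian is therefore at least $I/(162\kappa^2)$.

The Brascamp--Lieb inequality \cite{BL} now bounds each conditional variance by $162\kappa^2$ times the conditional mean squared gradient. Up to a constant, $\dot H=\dot h_r\cdot x+y\cdot\dot u_r$. Also $\ddot H=-n|\dot\theta|^2-\kappa|\dot u_r|^2$. By (\ref{mom}), both $\E\Var(\dot H\mid\sigma)$ and $|\E\ddot H|$ are at most $Cn(|\dot\theta|^2+|\dot b|^2)$. Finally, $\ddot\phi_\mu$ is the minimum of (\ref{hess}) over $\dot w$. It is at least $\E\ddot H$, and the choice $\dot w=-\E[\dot H\mid\sigma]$ gives the upper bound.
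\end{proof}

\subsection{Assembling the pieces -- short times}

Fix $T\le1$ and $\eta\in(0,1)$. For $t\le\min(T,\delta_0)$ and $\q\le\kappa^2M$, put
\[
\vartheta^\eta=(t,\ T+2\eta,\ \q(\tau)+\eta\tau,\ \p(\tau)+\eta\tau).
\]

\begin{proposition}\label{HJ}
Suppose that $\phi_{\mu_n}/n\to\phi$ uniformly, and let $U(t,\q,\p)=\phi(\vartheta^\eta)$. Then $U$ has a continuous $L^2$ gradient $-\frac12(A,B)$ in $(\q,\p)$, where $A\le1$ and $B\le C$ are paths. For every Lipschitz direction $\zeta=(\zeta_1,\zeta_2)$ and small $s$ of either sign,
\begin{equation}\label{two}
\phi(\vartheta^\eta+s\zeta)=\phi(\vartheta^\eta)-\frac s2\int(A\zeta_1+B\zeta_2)+O(s^2).
\end{equation}
If $\mu_n$ is pure, then $U$ is jointly $C^1$ and $\partial_tU=-\frac12\int AB$.
\end{proposition}
\begin{proof}
Replace the paths in $\vartheta^\eta+s\zeta$ by their cell averages on a grid of mesh $\Delta$. This changes $\phi_\mu/n$ by at most $C'\Delta$. Because of the $\eta$ terms, $s$ changes every variance $\theta_k^2,b_k^2$ by a relative amount $O(s)$, uniformly in the grid. Lemma \ref{second} and (\ref{der}) therefore give (\ref{two}) for the discretized function, with the step paths $(A_k,B_k)$ and a uniform remainder.

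Compare with difference quotients of $\phi$. It follows that the pairing of these step paths with $\zeta$ converges uniformly to a continuous function, as $n\to\infty$ and then $\Delta\to0$. Uniformly bounded paths form a compact subset of $L^2$. So the step paths themselves converge uniformly in $L^2$ to a continuous limit $(A,B)$. Integrating (\ref{der}) along segments proves the first two assertions.

Now let $\mu_n$ be pure. Fix the grid and any sequence of discretized parameters. Put $e_k=g_k\cdot x/\sqrt n$ and let $\nu(\mathcal E)\ge\frac12$. By (\ref{cond}) and purity, $J^0(\nu(\cdot\mid\mathcal E))=\phi_\mu+o(n)$. Use the same conditional law as a trial law after replacing $\theta_k$ by $\theta_k+s$. Purity and Lemma \ref{second} give
\[
s\big(\E[e_k\mid\mathcal E]-\E e_k\big)\le Cs^2+o(1).
\]
Choose for $\mathcal E$ the event $\{e_k>\E e_k\}$ or its complement. As $s$ is arbitrarily small and has either sign, $\E|e_k-\E e_k|\to0$.

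Let $R_j=x\cdot X_j$. It depends on the $g_i$ only through $h_j$. Integration by parts with (\ref{score}) gives, for $k<r$,
\[
\Cov\Big(\frac{e_k}{\theta_k}-\frac{e_{k+1}}{\theta_{k+1}},R_j\Big)
=-\Delta_k\Cov(R_k,R_j)+1_{j=k}\,\E[x^T\nabla_h^2F_k\,x].
\]
The left side tends to zero. Taking $j=k+1$, and noting that $|X_k|^2=\E_kR_k$, we get
\[
\sum_{k<r}\Var|X_k|^2\le\sum_{k<r}\Var R_k\le\sum_{k<r}\E|X_{k+1}-X_k|^2+o(1)\le1+o(1).
\]
Let $\mathsf C_k$ be the covariance of $x$ under $\E_k$. As in (\ref{hess}), $\nabla_h^2F_k\succeq\lambda\mathsf C_k$. Taking $j=k$ thus gives $\lambda\E|\mathsf C_k|^2\le\Delta+o(1)$. Since $|\Gamma_k-Y_kX_k^T|^2\le\|\mathsf C_k\|\,\E_k|y|^2$, the Cauchy--Schwarz inequality and (\ref{mom}) yield
\[
\sum_{k<r}\Delta_k\big|\E|\Gamma_k|^2/n-A_kB_k\big|\le C\Delta^{1/4}+o(1).
\]
This is uniform because the parameters were arbitrary. Integrate the last formula of (\ref{der}) and pass to the limit.
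\end{proof}

\section{From short times to the whole interpolation}\label{long}

For a path $P\le1$ and a measurable $\xi:[0,1]\to[1/M,M]$, define
\[
\m(v)=\lambda+\operatorname{Leb}\{\tau:P(\tau)\le v\},\qquad
\frac1{\omega(v)}=\frac1\kappa+\int_v^1\m,\qquad
Q(\tau)=\int_0^{P(\tau)}\omega^2\xi.
\]
Each of $P,\m,\omega$ determines the other two, and $\frac12\le\omega\le\kappa$. The pairs $(\xi,P)$ form a compact set, with the weak topology on $\xi$, and $Q\in L^1$ depends continuously on them. For $t\le T\le1$ and $T'=T-t$, set
\begin{equation}\label{Psi}
\Psi_S(t,T,\xi,P)=\psi_S(t,T,T'Q,T'P)+\frac{nT'}2\int PQ.
\end{equation}
Define $\Psi^w$ and $\Psi_\mu$ in the same way from $\psi^w$ and $\phi_\mu$. Fix any sequence $n^2\le N_n=e^{o(n)}$ and put
\begin{equation}\label{D}
\cD(t,T,\xi)=\min_\Pi\ \max_{S\in\Pi}\ \min_P\Psi_S(t,T,\xi,P),\qquad
\cD_M=\max_\xi\cD(0,1,\xi),
\end{equation}
where $\Pi$ ranges over partitions of $\Sigma$ into at most $N_n$ cells. We call $\cD_M$ the \emph{decoupled value}. It contains no random matrix: a label meets the randomness only through the linear forms $h_r\cdot x_\sigma$ and $u_r\cdot z_\sigma$.

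Until the end of the proof of Proposition \ref{cmp}, the parameter in (\ref{Psi}) is replaced by its regularization $\vartheta^\eta$.

\subsection{Convexity in $\omega$}

The set $\Omega$ of possible $\omega$ is convex. Indeed, a convex combination $\omega=\sum\alpha_i\omega_i$ has $\m=\omega'/\omega^2=\sum\alpha_i\m_i\omega_i^2/\omega^2$. So $\m\ge\lambda$ and $\m(1^-)\le1$. Moreover,
\[
d\m=\sum\alpha_i\frac{\omega_i^2}{\omega^2}\,d\m_i+\frac2{\omega^3}\Big[\omega\sum\alpha_i\m_i^2\omega_i^3-\Big(\sum\alpha_i\m_i\omega_i^2\Big)^2\Big]dv,
\]
and the bracket is nonnegative by Cauchy--Schwarz. Fix $\omega^\circ$ whose $\m$ is affine, strictly increasing and valued in $(\lambda,1)$. Let $\Omega_\epsilon=(1-\epsilon)\Omega+\epsilon\omega^\circ$. The same formulas show that on $\Omega_\epsilon$ the slope of $\m$ is bounded below by a positive constant, and $\m$ stays away from $\lambda$ and $1$.

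\begin{lemma}\label{cvx}
The function $\omega\mapsto\Psi_\mu-\frac{nT'}{2\kappa}\int_0^1\xi\omega^2$ is convex on $\Omega$.
\end{lemma}
\begin{proof}
It suffices to prove joint convexity in $(\omega,w)$ with $\Psi^w$ in place of $\Psi_\mu$. By continuity, we may work on $\Omega_\epsilon$. Let $\omega_i=\omega(i/N)$ and let $\xi_i$ be the mean of $\xi$ on $[(i-1)/N,i/N]$. Approximate the paths $T'Q,T'P$ by $N$ \emph{main levels}. Level $i$ has exponent $\m_i$, $h$-variance $nT'\xi_i\omega_i^2/N$ and $u$-variance $T'\ell_i$, where
\[
\m_i=\frac{N(\omega_i-\omega_{i-1})}{\omega_i^2},\qquad \ell_i=\frac{\omega_i}{N\omega_{i-1}}.
\]
If $\bar\m_i$ is the cell mean of $\m$, then $1/\m_i=1/\bar\m_i+\omega_i/N$. Hence the $\m_i$ increase and lie in $(\lambda,1)$ for large $N$. The other variables are $G$, the class, the label and the discretized $\eta$ fields. Their exponents do not depend on $\omega$. The parameters so defined converge to the required one as $N\to\infty$.

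Omit the constant $-\frac n2\q_r$ for the moment. Write the main part of $u_r$ as $\sqrt{T'}\,U$, and put $H=\hat H-\frac\kappa2|U|^2$. Since $T'\le1$, $\hat H$ is jointly convex in $(w,h_r,\kappa U)$. We have $\m_i\ell_i=1/\omega_{i-1}-1/\omega_i$, so (\ref{tilt}) applies at each main level. It turns the recursion for $H$ into the recursion for $\hat H$, in which $(h_r,\kappa U)$ receives the increments
\[
\frac{\omega_i}{\sqrt N}\big(\sqrt{nT'\xi_i}\,g_i,\ g_i'\big).
\]
It also adds a constant that converges to $-\frac m2\int\omega$.

We use the Bou\'e--Dupuis--Borell formula \cite{Bor,Leh}. For measurable $F$ bounded below, and hence after a shift for $F$ with an affine minorant, it reads
\[
\cT_{d/\theta^2}F(v+\theta g)=\sup_\alpha\E\Big[F\Big(v+\theta W_1+d\int_0^1\alpha\Big)-\frac d2\int_0^1|\alpha|^2\Big].
\]
Here $W$ is a Brownian motion and $\alpha$ ranges over adapted square integrable controls. At main level $i$, both $\theta=\omega_i/\sqrt N$ and $d=\omega_i-\omega_{i-1}$ are linear in $\omega$.

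Consider two pairs $(\omega^\pm,w^\pm)$ and their midpoint. In all three recursions, integrate the variables in the order appropriate to the midpoint. The inequality
\[
F^{\rm mid}\big(\tfrac12(v^++v^-)\big)\le\tfrac12F^+(v^+)+\tfrac12F^-(v^-)
\]
holds for $\hat H$. It survives a main level, by using the same control three times. It survives every other level by H\"older's inequality. Restoring the correct order in the two endpoint recursions moves smaller exponents outward. By Minkowski's integral inequality, this only increases their values. The recursion for $\hat H$ is therefore convex in $(\omega,w)$.

Up to a constant, the omitted term and the last term of (\ref{Psi}) sum in the limit to
\[
-\frac{nT'}2\int_0^1\Big(v\m(v)+\int_v^1\m\Big)\omega^2\xi\,dv
=-\frac{nT'}2\int_0^1(v\omega'+\omega)\xi+\frac{nT'}{2\kappa}\int_0^1\xi\omega^2.
\]
The first term on the right is linear in $\omega$.
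\end{proof}

\subsection{The derivative at the optimized parameters}

\begin{lemma}\label{saddle}
Let $\mu_n$ be pure, with $\phi_{\mu_n}/n$ convergent. Put $\bar\Psi=\lim\Psi_{\mu_n}/n$ and $\Upsilon(t)=\max_\xi\min_P\bar\Psi$. For $\delta\le\min(T,\delta_0)$,
\[
0\le\Upsilon(\delta)-\Upsilon(0)\le C\delta/M.
\]
\end{lemma}
\begin{proof}
Write $D=A-P$. Proposition \ref{HJ} gives the time derivative, and the derivative under a change of $(P,Q)$, as
\begin{equation}\label{var}
\partial_t\bar\Psi=-\frac12\int D(B-Q),\qquad
\dot{\bar\Psi}=-\frac{T'}2\int\big[D\dot Q+(B-Q)\dot P\big].
\end{equation}
For $t<T$, the minimizing $P$ is unique by Lemma \ref{cvx}. So the minimum can be differentiated in $t$ and $\xi$ with $P$ held fixed.

\emph{Lower bound.} Let $\xi$ be continuous, and vary the minimizer to $P+sD$ with $0\le s\le1$. This is a path bounded by $1$. Put $I(v)=\int_{P>v}D$. Since $1/\omega(v)=1/\kappa+1-v-\int(P-v)_+$, we have $\dot\omega=\omega^2I$ almost everywhere. Consequently
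\[
\int D\dot Q=\int(\omega^2\xi)(P)\,D^2+2\int_0^1\omega^3\xi I^2\ge0.
\]
Minimality and (\ref{var}) force $\int D(B-Q)\le0$. Thus $\min_P\bar\Psi$ is nondecreasing in $t$. By approximation this holds for every $\xi$.

\emph{Upper bound.} The function $\Upsilon$ is Lipschitz. At a point of differentiability, take a maximizing $\xi$ and its minimizer $P$. Let $Q^*$ correspond to this $P$ and any other admissible $\xi^*$. Maximality gives $\int DQ\le\int DQ^*$, so
\begin{equation}\label{up}
\Upsilon'(t)\le\frac12\int D(Q^*-B).
\end{equation}
Cut $[0,1]$ by a grid of spacing $\rho$ with a uniformly random shift. On the first cell set $b=0$. On any other cell $I$, let $b$ be the mean of $B$ over $P^{-1}(I)$, keeping the previous value if this set is null. On $P^{-1}(I)$, the path $P$ varies by at most $\rho$, while $A$ and $B$ are nondecreasing. On the first cell, $D\ge-\rho$. Chebyshev's rearrangement inequality therefore gives $\int D(B-b(P))\ge-C\rho$.

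The average $\bar b$ of $b$ over the shift is nondecreasing, vanishes at zero and is $C/\rho$-Lipschitz. For $\rho$ a suitable multiple of $1/M$, the function $\xi^*=1/M+\bar b'/\omega^2$ is admissible. It satisfies $|Q^*-\bar b(P)|\le\kappa^2/M$. Now (\ref{up}) gives $\Upsilon'\le C/M$.
\end{proof}

\subsection{Partitions and restarts}

\begin{lemma}\label{part}
Every pure sequence satisfies $\min_P\Psi_\mu\le\cD(t,T,\xi)+o(n)$, uniformly in $t,\xi$. For any sequence $(t_n,\xi_n)$, some pure sequence attains equality up to $o(n)$.
\end{lemma}
\begin{proof}
Take an optimal partition. Round the minimizers of its cells to a fixed finite net, and merge cells with the same rounded value. One of the unions $S$ has $\mu$-mass bounded below. Purity gives $\Psi_\mu\le\Psi_{\mu(\cdot|S)}+o(n)\le\Psi_S+o(n)$. Apply (\ref{union}) and refine the net to get the first claim.

For the second, we remove cells one at a time. Let $\mu$ be uniform on the remaining labels. Suppose that $\Psi_{\mu^\sharp}\le\cD-2n^{3/4}$ at some $P$. Normalize its minimizing weights by $\Psi^w=0$. Then $\mu^\sharp(-w)\le\cD-2n^{3/4}$, and $-w\ge-C'n$ by (\ref{one}). By Markov's inequality, $S=\{-w\le\cD-n^{3/4}\}$ has $\mu^\sharp(S)\ge n^{-1/4}/C'$. Hence $\mu(S)\ge n^{-3/4}/C'$. Also $\Psi_S\le\cD-n^{3/4}$ at this $P$. Remove $S$ and repeat.

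If this were always possible, we would exhaust $\Sigma$ with at most $C'n^{7/4}\le N_n$ cells, contradicting the definition of $\cD$. So at some stage $\min_P\Psi_{\mu^\sharp}>\cD-2n^{3/4}$. Lemma \ref{pure} applies.
\end{proof}

A superscript $G$ will refer to the system in which $z_\sigma$ is replaced by $z_\sigma-\sqrt\delta\,Gx_\sigma$. Since $G$ belongs to the outermost level,
\begin{equation}\label{tower}
\psi^w(\delta,T,\q,\p)=\cT_\lambda\,\psi^{w,G}(0,T-\delta,\q,\p).
\end{equation}

\begin{lemma}\label{restart}
For fixed $\xi$ and $\delta\le\min(T,\delta_0)$,
$\cD(\delta,T,\xi)=\cT_\lambda\cD^G(0,T-\delta,\xi)+o(n)$.
\end{lemma}
\begin{proof}
Use the optimal partition and paths of the left side for every $G$. By (\ref{tower}), the right side exceeds the left by at most $\lambda^{-1}\log N_n$.

For the converse, take the pure sequence supplied by Lemma \ref{part} at time $\delta$. Let $\omega^*$ minimize $\bar\Psi=\lim\Psi_\mu/n$ on $\Omega_\epsilon$, and let $\vartheta^*$ be its regularized parameter. Let $\nu$ be the Gibbs law with label law $\mu$ at step parameters $\vartheta_n\to\vartheta^*$.

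For each $G$, choose an optimal partition for $\cD^G$. Round its minimizers to a finite net in $\Omega_\epsilon$, at cost $C'\epsilon n$ when $\|G\|\le C\sqrt n$. This assigns a net point to each pair $(G,\sigma)$. By (\ref{mom}), there is a net point $\omega^\dagger$ such that
\[
\mathcal E=\{\|G\|\le C\sqrt n\text{ and the assigned point is }\omega^\dagger\}
\]
has probability bounded below. Let $\rho$ be the law of $(G,\sigma)$ given $\mathcal E$, with marginals $\rho_1$ and $\mu'$. For parameters with $t=\delta$, define
\[
\phi_\rho(\delta,T,\q,\p)=\int\phi^G_{\rho(\cdot|G)}(0,T-\delta,\q,\p)\,d\rho_1-\lambda^{-1}\KL(\rho_1|\text{Gaussian}).
\]
The Gibbs variational principle and (\ref{tower}) give $\phi_\rho\le\phi_{\mu'}=\phi_\mu+o(n)$ everywhere. The entropy chain rule and (\ref{cond}) give
\[
\phi_\rho(\vartheta_n)\ge J^0(\nu(\cdot\mid\mathcal E))\ge\phi_\mu(\vartheta_n)-o(n).
\]
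So the limit of $\phi_\rho/n$ touches that of $\phi_\mu/n$ from below at $\vartheta^*$.

The first two assertions of Proposition \ref{HJ} also hold for $\phi_\rho$. Their proof used only (\ref{der}) and Lemma \ref{second}, which survive averaging over $G$. By (\ref{two}), the two limits have the same gradient at $\vartheta^*$.

Define $\bar\Psi_\rho$ from the limit of $\phi_\rho/n$ as in (\ref{Psi}). Along $\omega^*+s(\omega^\dagger-\omega^*)$, the function $\m$ changes by $O(s)$ uniformly. Its slope is bounded below, so $P$ and $Q$ also change by $O(s)$ uniformly. Thus $\bar\Psi_\rho-\bar\Psi=o(s)$ on this segment. As $\omega^*$ minimizes $\bar\Psi$, the right derivative of $\bar\Psi_\rho$ at $s=0$ is nonnegative. By Lemma \ref{cvx}, $\bar\Psi_\rho$ is convex. Hence
\[
\bar\Psi_\rho(\omega^\dagger)\ge\bar\Psi(\omega^*)\ge\cD(\delta,T,\xi)/n-o(1).
\]
On the other hand, $\rho(\cdot|G)$ is carried by the cells assigned to $\omega^\dagger$. By (\ref{union}) and the Gibbs principle,
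$\bar\Psi_\rho(\omega^\dagger)\le\cT_\lambda\cD^G/n+C'\epsilon+o(1)$. Let $\epsilon\to0$.
\end{proof}

\subsection{Assembling the pieces -- monotone exponents}

\begin{proposition}\label{cmp}
For $0<\lambda<p\le1$, every system satisfies
\[
-o(n)\le\cT_\lambda\cF(G)-\cD_M\le Cn/M+o(n).
\]
\end{proposition}
\begin{proof}
Put $E_T=\max_\xi\cD(0,T,\xi)$. By Lemmas \ref{saddle} and \ref{part}, $\max_\xi\cD(\delta,T,\xi)-E_T$ lies in $[0,C\delta n/M]$ up to $o(n)$.

The choices $P=0$ and $\xi=1/M$ show that $-C(n+\|G\|^2)\le E^G_{T-\delta}\le Cn$. Thus $\cT_\lambda$ may be restricted to $\|G\|\le C\sqrt n$, with $C$ independent of $M$ and $\eta$. A finite net of functions $\xi$ lets us exchange $\max_\xi$ and $\cT_\lambda$ at cost $o(n)$. Lemma \ref{restart} then gives
\[
-o(n)\le\cT_\lambda E^G_{T-\delta}-E_T\le C\delta n/M+o(n).
\]
Take $\delta=1/\lceil1/\delta_0\rceil$ and iterate from $T=1$ with independent matrices. The number of steps depends only on $\kappa$. The bounds on the shifted systems do not depend on $M$ or $\eta$. At $T=0$, the accumulated shift is a standard Gaussian matrix $G$. By (\ref{union}) and (\ref{der}), the value there is $\cF(G)+O(\eta n)+o(n)$. Removing the regularization from $E_1$ also costs at most $C\eta n$. Let $\eta\to0$.
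\end{proof}

\section{From monotone exponents to arbitrary hierarchies}\label{nest}

We first allow general potentials. Call a locally Lipschitz $\Phi:\R^m\to\R$ \emph{regular} if
\[
|\Phi(0)|\le Ln,\qquad |\nabla\Phi(u)|\le L(\sqrt n+|u|),\qquad \Phi(u)\le L(n+\sqrt n\,|u|).
\]
A \emph{model} is a free energy $\cF=\cN(\Phi_\sigma(Gx_\sigma))$ with $p\le1$, at most $e^{Ln}$ labels, regular $\Phi_\sigma$ and $|x_\sigma|\le L$. After increasing $L$, we may absorb $|x_\sigma|$ into $\Phi_\sigma$ and assume $|x_\sigma|=1$. The \emph{resolution} of the model is the system with labels $(\sigma,z)$, the same classes and vectors $x_\sigma$, and
\[
z\in\kappa^{-1}\mathbb Z^m,\quad |z|\le(R+1)\sqrt n,\qquad f_{\sigma,z}=\Phi_\sigma(z)-\frac m2\log(2\pi\kappa).
\]

For large $\kappa$ and $\|G\|\le R\sqrt n$, the two free energies differ by at most $C_Rn/\sqrt\kappa$. To see this, put $u=Gx_\sigma$ and use
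\[
|\Phi_\sigma(z)-\Phi_\sigma(u)|\le\frac{\sqrt\kappa}2|z-u|^2+\frac{C_Rn}{\sqrt\kappa},\qquad
\Big|\sum_{j\in\mathbb Z}e^{-b(j/\kappa-u_i)^2/2}-\kappa\sqrt{2\pi/b}\Big|\le1
\]
with $b=\kappa\pm\sqrt\kappa$. The lattice points within $\sqrt n$ of $u$ carry at least half of each Gaussian sum, by Markov's inequality.

The resolved free energy is at most $C(R+1)n$ everywhere, with $C$ independent of $R$ and $\kappa$. So for large $R$, the event $\|G\|>R\sqrt n$ is negligible for both exponential moments. Also, Gaussian concentration on a large ball gives $0\le\cT_\lambda\cF-\E\cF\le C\lambda n+o(n)$.

Given $0\le\lambda<p$ and $\epsilon>0$, first replace $\lambda$ by a small positive number if it is zero. Then choose $R,\kappa,M$ large, in this order. Let $\mathfrak D_{\lambda,\epsilon}[\cF]$ be the decoupled value (\ref{D}) of the resolution, with $N_n=n^2$. Proposition \ref{cmp} shows that
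\begin{equation}\label{model}
|\cT_\lambda\cF-\mathfrak D_{\lambda,\epsilon}[\cF]|\le\epsilon n\qquad\text{for }n\ge n_0(L,p,\lambda,\epsilon).
\end{equation}

\subsection{Delocalization and chaos}

Let $\mathsf P_\rho F(G)=\E_{G'}F(\rho G+\sqrt{1-\rho^2}\,G')$, with $G'$ an independent copy. Write $\|\cdot\|_{\rm nuc}$ for the nuclear norm.

\begin{lemma}\label{chaos}
Consider a sequence of smooth functions $F$ of standard Gaussian matrices of any sizes, with derivatives of polynomial growth. Suppose that
\[
\E\|\nabla F\|_{\rm nuc}^2\le1,\qquad
\sup_{|e|=1}\E|\nabla F\,e|^2+\sup_{|e|=1}\E|\nabla F^Te|^2\to0.
\]
Then $\E|\mathsf P_\rho\nabla F|^2\to0$ for every fixed $0\le\rho<1$.
\end{lemma}
\begin{proof}
By the Hermite expansion, it suffices to show that $\mathsf T=\E\nabla^dF$ satisfies $|\mathsf T|\to0$ for each $d\ge1$. This tensor has $d$ slots, each consisting of a row position and a column position. For a set $I$ of positions, let $W_I$ be the tensor $W$ viewed as a matrix with $I$ on one side. Call $I$ \emph{admissible} if it separates the two positions of exactly one slot.

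Write $G=d^{-1/2}\sum_kG_k$ with independent $G_k$. Fix a slot $l$. Let $\mathsf M$ be the matrix obtained by contracting each other slot $k$ of $W$ with $G_k$. Integration by parts gives
\begin{equation}\label{dec}
\langle\mathsf T,W\rangle=d^{(d-1)/2}\,\E\langle\nabla F(G),\mathsf M\rangle.
\end{equation}
The products of one entry from each $G_k$, $k\ne l$, are orthonormal. Bessel's inequality thus gives $|\mathsf T|\le C_d$. It also gives $\|\mathsf T_I\|\to0$ when $I$ is a single position.

Expand $\E\tr(\mathsf M\mathsf M^T)^2$ by Wick's formula. Each slot $k\ne l$ has three pairings: that of the row index, that of the column index, and the crossing one. Absorb slots of the first two kinds into the row and column indices. Let $\alpha$ index the slots of the third kind. Each of the $3^{d-1}$ terms then has the form
\[
\sum_{\alpha,\beta}\tr(W_\alpha W_\beta^TW_\alpha W_\beta^T)
\le\sum_{\alpha,\beta}|W_\alpha W_\beta^T|^2
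=\Big|\sum_\alpha W_\alpha^TW_\alpha\Big|^2\le\|W_J\|^2|W|^2,
\]
where $J$ is the enlarged column index. By (\ref{dec}), for $|W|=1$,
\begin{equation}\label{flat}
|\langle\mathsf T,W\rangle|\le C_d\max\{\|W_J\|^{1/2}:J\text{ is admissible and separates slot }l\}.
\end{equation}

Suppose $|\mathsf T|$ stays away from zero along a subsequence on which all $\|\mathsf T_I\|$ converge. By (\ref{flat}) with $W=\mathsf T/|\mathsf T|$, some admissible $I$ has a positive limit. Take such an $I$ of least size. It is not a single position, so it contains a whole slot $l$. Apply (\ref{flat}) at this slot to the top singular pair $W=U\otimes U'$ of $\mathsf T_I$, with $U$ indexed by $I$. Along a further subsequence, some $J$ has
\[
\|U_{I\cap J}\|=\|U_{I\setminus J}\|\ge\|W_J\|\ge c>0.
\]
Of these two subsets of $I$, let $I'$ be the one that omits the unpaired position of $I$. Then $I'$ is admissible and smaller than $I$. Also $\|\mathsf T_{I'}\|\ge\|\mathsf T_I\|\,\|U_{I'}\|$. This contradicts minimality.
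\end{proof}

\subsection{Rewriting a layer as a maximum}

Consider a system, and put $\bv_\sigma=(x_\sigma,z_\sigma/\sqrt n)$. For $c=(c',c'')\in\R^n\times\R^m$, let
\[
\ell_G(c)=\sqrt n\,c''-Gc',\qquad H^c_\sigma=f_\sigma-\frac\kappa2|\ell_G(\bv_\sigma-c)|^2.
\]
Let $\mathcal C_K$ be a $1/K$-net of the ball $\{|c|\le L+1\}$, of size at most $(CK)^{m+n}$. For $c$ in this ball, define
\begin{equation}\label{Theta}
\Theta_c^K=\min_{\Lambda\succeq0,\ \tr\Lambda=Kn}\E\,\cN\big(H^c-(\bv-c)^T\Lambda(\bv-c)\big).
\end{equation}
The function inside the expectation is a model, so (\ref{model}) evaluates it.

\begin{proposition}\label{env}
Fix $L,\kappa,p,\epsilon,R$. If $K$ and then $n$ are large enough, every system satisfies
\[
\mathbb P\Big(\Big|\cF(G)-\max_{c\in\mathcal C_K}\Big\{\Theta_c^K-\frac\kappa2|\ell_G(c)|^2\Big\}\Big|>\epsilon n\Big)\le e^{-Rn}.
\]
\end{proposition}
\begin{proof}
Here constants may depend on $R$, but not on $K$. Choose $\mathcal B=\{\|G\|\le C\sqrt n\}$ with $\mathbb P(\mathcal B^c)\le e^{-(R+1)n}$. Choose $C_0$ so that $\cF\ge-(C_0-1)n$ on $\mathcal B$.

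For a probability $\pi$ on $\Sigma$, let $\cH(\pi)$ be its Shannon entropy plus $1/p-1$ times the entropy of its class marginal. This function is concave, and $\cN(H)=\max_\pi\{\pi(H)+\cH(\pi)\}$, with maximizer $\nabla\cN(H)$. Put $S_\pi=\pi((\bv-c)(\bv-c)^T)$ and
\[
W_c^K(G)=\max\Big\{-C_0n,\ \max_\pi\big[\pi(H^c)+\cH(\pi)-Kn\|S_\pi\|\big]\Big\}.
\]

\emph{Step 1: a deterministic representation.} On $\mathcal B$, expanding the square gives
\[
\Big|\pi(H^0)-\pi(H^c)+\frac\kappa2|\ell_G(c)|^2\Big|\le Cn\|S_\pi\|^{1/2}.
\]
Therefore
\begin{equation}\label{low}
\cF\ge W_c^K-\frac\kappa2|\ell_G(c)|^2-Cn/K\qquad\text{for all }|c|\le L+1.
\end{equation}
Conversely, let $\pi$ maximize $\pi(H^0)+\cH(\pi)+\frac{\sqrt n}2|\pi(\bv)|^2$. It has full support and attains $\cF$ within $C\sqrt n$. Let $\mathsf C$ be its covariance of $\bv$. The second variation in the direction $\pi_\sigma\,e\cdot(\bv_\sigma-\pi(\bv))$ gives $\sqrt n\,|\mathsf Ce|^2\le e^T\mathsf Ce/p$. So $\|\mathsf C\|\le1/(p\sqrt n)$. Choosing $c$ nearest to $\pi(\bv)$, we obtain
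\begin{equation}\label{high}
\cF\le\max_{c\in\mathcal C_K}\Big\{W_c^K-\frac\kappa2|\ell_G(c)|^2\Big\}+Cn/K+o(n).
\end{equation}

\emph{Step 2: uniform concentration.} Only laws with $\|S_\pi\|\le C/K$ matter in $W_c^K$. Put $y=\kappa\ell_G(\bv-c)$. The gradient of $\pi(H^c)$ in $G$ is $\pi(y(x-c')^T)$, whose squared norm is at most $\|S_\pi\|\,\pi(|y|^2)$. Hence $W_c^K$ is $C\sqrt{n/K}$-Lipschitz on the convex set $\mathcal B$. There it is also $CKn$-Lipschitz in $c$, and it is bounded by $Cn$ everywhere. Apply Gaussian concentration to a bounded Lipschitz extension, and take a union bound over a $K^{-2}$-net. Outside a subset of $\mathcal B$ of probability $e^{-(R+1)n}$, we have on $\mathcal B$
\begin{equation}\label{conc}
\sup_c|W_c^K-\E W_c^K|\le Cn\sqrt{\log K/K}+o(n).
\end{equation}

\emph{Step 3: bounding $W$ by $\Theta$.} For the optimal $\Lambda$ in (\ref{Theta}), $\tr(\Lambda S_\pi)\le Kn\|S_\pi\|$. The corresponding free energy has variance at most $Cn$ by the Gaussian Poincar\'e inequality. Hence
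\begin{equation}\label{WT}
\E W_c^K\le\max(-C_0n,\Theta_c^K)+C\sqrt n.
\end{equation}

\emph{Step 4: bounding $\Theta$ by $W$.} We claim that for fixed $K'$ and $\epsilon'>0$, and all sufficiently large $K$ and $n$,
\begin{equation}\label{TW}
\Theta_c^K\le\E W_c^{K'}+\epsilon'n\qquad\text{for all }c.
\end{equation}
Suppose this fails along a sequence with $K,n\to\infty$. Then $\Theta_c^K\ge-C_0n$. Fix a small $\alpha>0$ and an independent square Gaussian matrix $\tilde G$. Add $\alpha\sqrt n\,(\bv-c)^T\tilde G(\bv-c)$ to the argument of $\cN$ in (\ref{Theta}). By Jensen's inequality, the minimum does not decrease.

Let $\Lambda$ be the new minimizer, $F(G,\tilde G)$ its free energy, and $\pi=\pi(G,\tilde G)$ its maximizing law. Optimality of $\Lambda$ means $\tr(\Lambda\E S_\pi)=Kn\|\E S_\pi\|$. Thus
\begin{equation}\label{probe}
\Theta_c^K\le\E[\pi(H^c)+\cH(\pi)]+C\alpha n-Kn\|\E S_\pi\|.
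\end{equation}
In particular, $\|\E S_\pi\|\le C/K\to0$.

Fix a unit vector $e\in\R^m$. Let $\pi^*$ be the average of $\pi$ over $G^Te$, with all other Gaussian coordinates fixed. Concavity gives $\E\cH(\pi^*)\ge\E\cH(\pi)$. The only part of the Hamiltonian that depends on $G^Te$ is $-(e\cdot y)^2/(2\kappa)$. The optimality of $\pi$ therefore implies
\[
\E\pi((e\cdot y)^2)\le\E\pi^*((e\cdot y)^2)\le\kappa^2(n\|\E S_\pi\|+C)=o(n).
\]
Regard $G$ and $\tilde G$ as diagonal blocks of one Gaussian matrix. The nonzero blocks of $\nabla F$ are $\pi(y(x-c')^T)$ and $\alpha\sqrt n\,S_\pi$. We have $|y|\le C(\sqrt n+\|G\|)$. With the last display and $\|\E S_\pi\|\to0$, this verifies the hypotheses of Lemma \ref{chaos} for $F/(C\sqrt n)$.

So, for fixed $\rho<1$, the random law $\pi'=\mathsf P_\rho\pi$ satisfies $\E\|S_{\pi'}\|\to0$. Its mean entropy is at least that of $\pi$. By reversibility of $\mathsf P_\rho$, $|\E\pi'(H^c)-\E\pi(H^c)|\le Cn\sqrt{1-\rho}$. Using $\pi'$ in $W_c^{K'}$, and then (\ref{probe}), gives
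\[
\E W_c^{K'}\ge\Theta_c^K-C(\alpha+\sqrt{1-\rho})n-o(n).
\]
This is a contradiction for small $\alpha$ and $1-\rho$, which proves (\ref{TW}).

Now (\ref{high}), (\ref{conc}) and (\ref{WT}) give the required upper bound on $\cF$. The truncation is irrelevant by the choice of $C_0$. For the lower bound, use (\ref{low}) and (\ref{conc}) with a large $K'$, followed by (\ref{TW}).
\end{proof}

\subsection{Assembling the pieces -- all layers}

A \emph{hierarchy} is a rooted tree of depth $d$ with at most $e^{Ln}$ leaves, all at depth $d$. A leaf $\sigma$ has value $V_\sigma=\Phi_\sigma(Gx_\sigma)$, with $\Phi_\sigma$ regular and $|x_\sigma|\le L$. An inner node $b$ has value
\[
V_b=n\,\varphi_b\Big(\frac1n\log\sum_{a\text{ child of }b}e^{V_a}\Big),
\]
where $\varphi_b$ is nondecreasing and $L$-Lipschitz, with $|\varphi_b(0)|\le L$. The function (\ref{blirp}) is the case $d=2$. Its leaves are pairs $(\bar x,x)$, with
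\[
\Phi_{\bar x,x}(u)=s\beta f_{\bar x}(x)+s\log\sum_{y\in\mathcal Y}e^{\beta y\cdot u},
\]
and $\varphi_{\bar x}(v)=pv$, $\varphi_{\rm root}(v)=v$.

Fix $\lambda\ge0$. We define the decoupled value of a hierarchy in three steps.
\begin{enumerate}
\item Truncate $\varphi_{\rm root}$ to a large interval $[-C_1,C_1]$. At each leaf put $\hat V_\sigma=V_\sigma$, regarded as a maximum of one term.
\item Suppose the children of $b$ have been assigned functions $\hat V_a=\max_c\Phi_{a,c}(Gx_{a,c})$. Form the model with labels $(a,c)$, classes $a$, a small exponent $p_0$ and potentials $\Phi_{a,c}/p_0$. Take its resolution, with some $\kappa$. Define $\hat\Theta_c$ by (\ref{Theta}) for this system, with the expected free energy replaced by its decoupled value $\mathfrak D_{0,\epsilon'}$. Put
\[
\hat V_b(G)=\max_{c\in\mathcal C_K}n\,\varphi_b\Big(\frac{p_0}n\Big[\hat\Theta_c-\frac\kappa2|\sqrt n\,c''-Gc'|^2\Big]\Big).
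\]
\item At the root, write $\hat V_{\rm root}=\max_c\Phi_c(Gc')$. For a large $K_0>\lambda$, set
\[
\mathfrak V=\frac1{K_0}\,\mathfrak D_{\lambda/K_0,\epsilon'}\Big[\log\sum_ce^{K_0\Phi_c(Gc')}\Big].
\]
\end{enumerate}
Computing $\mathfrak V$ uses only the functional (\ref{D}). It involves no integration over a random matrix.

\begin{theorem}\label{main}
Fix $L\ge1$, $d\ge1$, $\lambda\ge0$ and $\epsilon>0$. The constants of the construction, and $n_0$, can be chosen depending only on these four numbers so that, for $n\ge n_0$, every hierarchy satisfies
\[
\big|\cT_\lambda V_{\rm root}(G)-\mathfrak V\big|\le\epsilon n.
\]
With probability at least $1-e^{-n}$, one also has $|V_b-\hat V_b|\le\epsilon n$ at all nodes other than the root.

In particular, this evaluates (\ref{blirp}) for every fixed $s\in\R$ and $p>0$, uniformly over all sets of at most $e^{Ln}$ vectors of norm at most $L$, and all $\beta,|f|\le L\sqrt n$. In this case the constants also depend on $s$ and $p$.
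\end{theorem}
\begin{proof}
We have $-C(n+\|G\|^2)\le V_{\rm root}\le C(n+\sqrt n\,\|G\|)$. So for large $C_1$, the truncation changes $\cT_\lambda V_{\rm root}$ by $o(n)$. After it, both $V_{\rm root}$ and $\hat V_{\rm root}$ are bounded by $C_1n$. Fix $R=2\lambda C_1+L+2$ and a small $\epsilon'$.

We choose the constants one depth at a time, starting from the leaves. Inductively, each $\hat V_a$ is a maximum of at most $e^{L'n}$ regular potentials, with a bound $L'$ independent of $n$ and of the hierarchy. The free energy of the model in step 2, multiplied by $p_0$, equals
\[
\log\sum_a\Big(\sum_ce^{\Phi_{a,c}/p_0}\Big)^{p_0}.
\]
This is within $p_0L'n$ of $\log\sum_ae^{\hat V_a}$. Take $p_0\le\epsilon'/L'$. Next choose the resolution, and then $K$, so that the resolution estimate and Proposition \ref{env} each have error $\epsilon'n$ outside an event of probability $e^{-Rn}$. By (\ref{model}), $|\hat\Theta_c-\Theta_c^K|\le\epsilon'n$ for all $c$.

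Since $\varphi_b$ is nondecreasing, it commutes with the maximum. Thus, outside an event of probability $2e^{-Rn}$,
\[
|V_b-\hat V_b|\le L\Big(\max_a|V_a-\hat V_a|+4\epsilon'n\Big).
\]
The new potentials are regular with a larger constant, so the induction continues. There are at most $de^{Ln}$ inner nodes. For large $n$, all errors are therefore at most $4dL^d\epsilon'n$, outside an event of probability $e^{-(2\lambda C_1+1)n}$.

The two root values are bounded by $C_1n$, so this event affects $\cT_\lambda$ by $o(n)$. In step 3, replacing the maximum by the sum costs at most $L'n/K_0$. A last application of (\ref{model}) costs at most $\epsilon'n/K_0$. Choose $\epsilon'$ small and $K_0$ large.
\end{proof}

\section{Practical consequences}

\emph{Local entropy.} For the asymmetric binary perceptron, take as leaves the pairs $\bar x,x\in\{\pm1/\sqrt n\}^n$ with a prescribed overlap. Let $\Phi(u)=-b\sqrt n\,|u_+|$, where $u_+$ is the positive part. Then $V/p$ is within $n\log2/p$ of
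\[
\max_{\bar x}\ \log\sum_{x:\ x\cdot\bar x=\bar\delta}e^{-b\sqrt n\,|(Gx)_+|}.
\]
Theorem \ref{main} evaluates this local entropy, and its positive exponential moments, for every density $m/n$, every feasible overlap $\bar\delta$ and every finite $b$. The cube may be replaced by any set of exponentially many unit vectors. The orthant may be replaced by any target set within distance $O(\sqrt n)$ of the origin.

\emph{Counting atypical reference points.} Let $\mathsf N(\theta)$ be the number of $\bar x$ with $\log Z_{\bar x}\ge\theta n$. Varying the exponent $p$ gives only a Legendre transform of $\log\mathsf N$, which can lose information. The choice $\varphi_{\bar x}(v)=-K(\theta-v)_+$ gives instead
\[
\mathsf N(\theta)\le e^{V_{\rm root}}\le\mathsf N(\theta-L/K)+1.
\]
So the theorem determines the exponential count itself, up to an arbitrarily small shift in $\theta$. Deeper trees describe clusters of clusters in the same way.

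\emph{Symmetric systems.} Suppose a group permutes the labels and the classes of a system, preserves $f$, and acts orthogonally on $x$ and on $z$. If it has at most $N_n$ orbits, then the orbit partition is optimal in (\ref{D}) up to $o(n)$. Indeed, any partition has a cell that contains a fraction at least $1/N_n$ of a given orbit. By random covering, $O(nN_n)$ translates of this cell cover the orbit. They have the same $\Psi$, so (\ref{union}) applies. For coordinate permutations the orbits are types, and the minimum over partitions disappears.

\section{Conclusion}

The derivative identity of \cite{S} can be replaced, at the extensive scale, by a two-sided comparison on arbitrary sets. The comparison holds for both signs of $s$, all $p>0$, any fixed depth and all positive exponential moments. Its formula has two ingredients absent from \cite{S}: a partition of the labels, and centers between consecutive layers.

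We obtain no rate in $n$, and we do not treat negative $p$ or $\lambda$. Hard constraints are reached only by letting the penalty grow after $n\to\infty$. We also do not claim that the stationary values of \cite{S2} always agree with our formula.

\end{document}
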